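# Exact Worst-Case Guarantees of Data-dependent Bounds for Budgeted Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution to budgeted submodular maximization can be evaluated by dividing its value by a data-dependent upper bound on the optimum. Zhang, Tang and Tang recently studied eight such bounds, obtained by applying or omitting a slicing strategy and a removing strategy, and by either enumerating or unifying multiple base sets. We determine exactly how much each bound is guaranteed to certify. For the modified greedy algorithm, every unified bound certifies $e/(2e+1)\approx0.4223$, which improves the known guarantee of $0.357$, while no enumerated bound improves it. For Greedy+Max, the corresponding factors are $1/2$ and $(3-\sqrt5)/2$. The first result follows from a formula for the worst case at every greedy value and every largest singleton value. All these guarantees remain tight when every subset of the ground set is used as a base set.

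## 1 Introduction

Monotone Submodular Maximization with a Knapsack constraint (MSMK) models selection under a budget in applications such as outbreak detection [1] and document summarization [2].

The problem is NP-hard, and its approximation algorithms are by now well understood. Wolsey [3] proved a factor of $0.357$ for the modified greedy algorithm (MGreedy). This was raised to $0.405$ by Tang et al. [4] and to $0.427$ by Feldman et al. [5], and Kulik et al. [6] gave a nearly matching instance. Baliga et al. [7] recently found the exact factor, about $0.42944$, with a computer-assisted proof. Greedy+Max [8] achieves $1/2$. Sviridenko [9] reached $1-1/e$, and Jiang et al. [10] did so with $O(n^2)$ queries.

To assess a solution on a particular instance, one compares it with an upper bound computed from that instance [1, 4, 11, 12]. Zhang et al. [13] tightened the standard bound by a *slicing* strategy and a *removing* strategy. They combined several base sets either by taking the best individual bound (*enumeration*) or by solving one joint linear program (*unification*). Their experiments with MGreedy and Greedy+Max show that the resulting bounds are usually close to the optimum.

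Much less is known about what these bounds must certify. Under a cardinality constraint, the greedy sets suffice to certify $1-1/e$; see Chakrabarty and Coté [12], who left the knapsack case for future study. For MSMK, the best guarantee we know of is that of Tang et al. [4, Theorem 4.1]: MGreedy attains at least $0.357$ times the basic enumerated bound. The sharper analyses in [4, 5, 7] do not carry over. They single out two elements of an optimal set, whereas a fractional solution may spread its budget over arbitrarily many expensive elements.

In this paper, we ask which of slicing, removing and unification improve the guarantee, and by how much. Our contributions are the following.

- We find the exact worst case of all eight bounds as a function of the greedy value and the largest singleton value. The proofs need no computer assistance.
- We derive the exact factors in Table 1. For MGreedy, unification closes about 90% of the gap between the previous guarantee and the true approximation factor. When all elements have small value, it reduces the first-order loss relative to $1-1/e$ by a factor of $e$.
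- We show that slicing, removing and additional base sets do not change any of these worst cases. Moreover, no relaxation whose value is concave in the budget guarantees more than $e/(2e+1)$ for MGreedy.

**Table 1.** Worst-case ratio of the solution value to each benchmark. The last column and the lower bound in the first entry were known.

| Solution | Enumerated bounds | Unified bounds | Optimum |
|---|---|---|---|
| MGreedy | $\approx0.3578$ | $e/(2e+1)\approx0.4223$ | $\approx0.4294$ |
| Greedy+Max | $(3-\sqrt5)/2\approx0.3820$ | $1/2$ | $1/2$ |
| Optimal solution | $(3-\sqrt5)/2$ | $1/2$ | $1$ |

Section 2 defines the algorithms and the bounds. Section 3 proves the guarantees, and Section 4 gives matching instances. Section 5 concludes.

## 2 Preliminaries

An instance consists of a ground set $V$, a monotone submodular function $f$ with $f(\emptyset)=0$, a budget $b$, and additive costs $0<c(j)\le b$. We write $OPT$ for a set of maximum value among those of cost at most $b$. Let $f_S(T)=f(S\cup T)-f(S)$, and let $d_S(j)=f_S(j)/c(j)$ be the *marginal density* of an element $j$. We say that $j$ *fits* $S$ if $c(S)+c(j)\le b$.

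The greedy heuristic starts from $S_0=\emptyset$. It obtains $S_k$ by adding an element $a_k\notin S_{k-1}$ of highest marginal density $\rho_k$ among those that fit, and it stops at $S_m$ when no such element remains. By submodularity, $\rho_1\ge\dots\ge\rho_m\ge0$. Define
$$G=f(S_m),\qquad M=\max_j f(\{j\}),\qquad A=\max\{f(S_k\cup\{j\}): 0\le k\le m,\ j\text{ fits }S_k\}.$$
We assume $M>0$. MGreedy has value $\max\{G,M\}$, and Greedy+Max has value $A\ge\max\{G,M\}$.

We recall the bounds of [13] in linear program form. Let $X=\{x\in[0,1]^V:\sum_jc(j)x_j\le b\}$. For a *base set* $S$ and $x\in X$, let
$$\Lambda^0(S,x)=\sum_j f_S(j)\,x_j,$$
as in the formulation of Nemhauser and Wolsey [14]. The slicing strategy takes an ordering of $V$ with prefixes $V_1,\dots,V_n$ and uses
$$\Lambda^2(S,x)=\max\Big\{\sum_jv_j:\ 0\le v_j\le f_S(j)x_j\ \ \forall j,\quad \sum_{j\in V_k}v_j\le f_S(V_k)\ \ \forall k\Big\}.$$
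Our results hold for every choice of orderings, which may depend on $S$. The removing strategy subtracts the term
$$\sum_{j\in S}f_{V\setminus\{j\}}(j)\,(1-x_j)$$
from $\Lambda^0(S,x)$ and $\Lambda^2(S,x)$, giving $\Lambda^1(S,x)$ and $\Lambda^3(S,x)$ respectively.

Let $\mathcal S$ be any family of base sets containing $S_0,\dots,S_m$. For $i\in\{0,1,2,3\}$, the enumerated and unified bounds are
$$\Lambda^{i+}=\min_{S\in\mathcal S}\max_{x\in X}\big(f(S)+\Lambda^i(S,x)\big),\qquad \Lambda^{i*}=\max_{x\in X}\min_{S\in\mathcal S}\big(f(S)+\Lambda^i(S,x)\big).$$
All eight are at least $f(OPT)$ [13].

We have $\Lambda^3(S,x)\le\Lambda^i(S,x)\le\Lambda^0(S,x)$, and enlarging $\mathcal S$ cannot increase a bound. It therefore suffices to prove guarantees for $i=0$ and $\mathcal S=\{S_0,\dots,S_m\}$, and to prove tightness for $i=3$ and $\mathcal S=2^V$.

## 3 Analysis of upper bounds

Throughout this section, costs are scaled so that $b=1$.

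### 3.1 Enumerated bounds

Let $\Phi^+(G,M)$ be the unique $z>G$ satisfying
$$\ln\frac{z}{z-G}+\frac{M}{z-G}=1. \tag{1}$$
It exists because the left-hand side decreases from $\infty$ to $0$. Numerically, $1/\Phi^+(1,1)\approx0.3578$. The first claim below is the argument of [3, 4] with $G$ and $M$ kept separate.

**Theorem 1.** *Every enumerated bound satisfies $\Lambda^{i+}\le\Phi^+(G,M)$ and $\Lambda^{i+}\le\frac{3+\sqrt5}{2}A$.*

*Proof.* Let $z=\Lambda^{0+}$, and assume $z>G$. For every $k$, some element $j$ has $d_{S_k}(j)\ge z-f(S_k)>0$. Let $s$ be the first index at which such an element does not fit, and fix this element $j$. The index exists because the heuristic stops at $S_m$. We have
$$\rho_{k+1}\ge z-f(S_k)\quad(k<s),\qquad d_{S_s}(j)\ge z-G. \tag{2}$$

The first inequality gives $z-f(S_{k+1})\le e^{-c(a_{k+1})}(z-f(S_k))$, so $c(S_s)\le\ln\frac z{z-G}$. The second gives $c(j)\le\frac M{z-G}$. Since $c(S_s)+c(j)>1$, the first claim follows.

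For the second claim, scale $f$ so that $A=1$, and assume $z>2$. Let $k<s$ be the last index such that $j$ fits $S_k$, and let $g=f(S_k)\le1$. Then $f_{S_k}(j)\le1-g$, so (2) and submodularity give $c(j)\le\frac{1-g}{z-1}$. Also, $c(S_{k+1})\le f(S_{k+1})/\rho_{k+1}\le\frac1{z-g}$. As $j$ does not fit $S_{k+1}$,
$$1<\frac1{z-g}+\frac{1-g}{z-1}\le\frac1z+\frac1{z-1}.$$
Thus $z^2-3z+1<0$. ∎

### 3.2 Unified bounds

Define
$$\Phi^*(G,M)=G+\max_{1/e\le u\le1}\ \frac{G+M/u}{e\,(u-\ln u)-1}.$$

**Theorem 2.** *Every unified bound satisfies $\Lambda^{i*}\le\Phi^*(G,M)$.*

Unification helps because one vector $x$ must serve all base sets. An expensive element can keep its density after it stops fitting, but that density is at most $M/c(j)$. A cheap element can start with a high density, but the heuristic drives it down. We first express this trade-off by two numbers per element.

For a threshold $t\ge0$, let $Q(t)=\{a_k:\rho_k>t\}$. This is one of the greedy sets, and $f(Q(0))=G$. The remaining budget $R(t)=1-c(Q(t))$ is a non-decreasing, right-continuous step function that equals $1$ for large $t$. Let $r=\sup\{t:tR(t)\le M\}$. Then $0<r<\infty$, and
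$$R(t)\le M/r\quad(0\le t<r),\qquad R(r)\ge M/r. \tag{3}$$

**Lemma 3.** *For each element $j$, there are numbers $0\le l_j\le r\le h_j$ such that*

*(i) $d_{Q(t)}(j)\le\min\{h_j,\max\{t,l_j\}\}$ for all $t\ge0$;*

*(ii) $R(t)\le M/h_j$ for all $0\le t<l_j$.*

*Proof.* Every marginal density of $j$ is at most $M/c(j)$. If $c(j)>M/r$, then $l_j=h_j=r$ works by (3).

Otherwise, let $h_j=M/c(j)\ge r$ and $l_j=\min\{t\ge0:R(t)\ge c(j)\}$. Then $l_j\le r$ by (3), and (ii) holds by definition. Let $t\ge l_j$. Either $j\in Q(t)$, or $j$ is a candidate for the greedy step following $Q(t)$, which has density at most $t$. In both cases $d_{Q(t)}(j)\le t$. For $t<l_j$, submodularity gives $d_{Q(t)}(j)\le d_{Q(l_j)}(j)\le l_j$. ∎

Let $x$ attain $z=\Lambda^{0*}$, and let $L=z-G$. We may assume $L>0$. To prove Theorem 2, it suffices to find $u\in[1/e,1]$ with
$$eL\,(u-\ln u)\le z+M/u. \tag{4}$$

Let $(l,h)$ be a random pair that equals $(l_j,h_j)$ with probability $c(j)x_j$, and equals $(0,r)$ with the remaining probability. By Lemma 3(i), the constraint of the base set $Q(t)$ implies
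$$z\le f(Q(t))+\mathbb E\min\{h,\max\{t,l\}\}\qquad(t\ge0). \tag{5}$$
Taking $t=0$ gives $\mathbb E\,l\ge L$.

Next, we combine the constraints over a range of thresholds. Let $\eta(s)=s-1-\ln s\ge0$, and put $\eta_+(s)=\eta(\max\{s,1\})$ and $\eta_-(s)=\eta(\min\{s,1\})$.

**Lemma 4.** *For all $0<y\le r\le Y$,*
$$\frac Ly\le\frac zY-1+\ln\frac Yy+\frac1y\int_0^yR(t)\,dt+\mathbb E\,\eta_+(l/y)-\mathbb E\,\eta_-(h/Y).$$

*Proof.* We integrate (5) against $dt/t^2$ over $[y,Y]$. The left-hand side becomes $z/y-z/Y$. Since $f(Q(t))=\sum_{k:\rho_k>t}\rho_kc(a_k)$,
$$\int_y^Y\frac{f(Q(t))}{t^2}\,dt\le\frac1y\sum_kc(a_k)(\rho_k-y)_+=\frac1y\Big(G-\int_0^y(1-R(t))\,dt\Big).$$
For the last term of (5), write $\min\{h,\max\{t,l\}\}=t+(l-t)_+-(t-h)_+$. As $l\le Y$ and $h\ge y$, its integral is $\ln(Y/y)+\eta_+(l/y)-\eta_-(h/Y)$. Rearranging proves the lemma. ∎

The difficulty lies in choosing $y$. A small $y$ incurs the term $\eta_+(l/y)$. A large $y$ lets elements of negligible weight control a substantial part of the integral of $R$. We balance these effects by choosing $y$ at random.

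**Lemma 5.** *Let $l$ take finitely many values in $[0,r]$, with $\mathbb E\,l\ge L>0$ and $r\le1.6L$. There are a number $\lambda\in[L,r]$ and a random $y\in(0,r]$, independent of $l$, such that the following hold for $\tau$ drawn uniformly from $(0,y)$:*

*(a) $\mathbb E[1/y]=1/\lambda$;*

*(b) $\mathbb E\,\eta_+(l/y)\le\mathbb E\ln(y/\lambda)$;*

*(c) $L\Pr[\tau>t]\le\lambda\Pr[l>t]$ for all $t\ge0$.*

*Proof Sketch.* We condition $l$ on exceeding the threshold with the largest mean excess, and then sample a value with probability weighted by its size. The full proof is in Appendix A. ∎

*Proof of Theorem 2.* Suppose first that $r>1.6L$. Apply Lemma 4 with $y=r$ and $Y=4r/3$. Using (3) and $l\le r$, we obtain
$$\tfrac34z+M\ge L+\big(1-\ln\tfrac43\big)r>2.13L.$$
Since $\frac34e\big(\frac34-\ln\frac34\big)<2.12$, inequality (4) holds with $u=3/4$.

Now suppose that $r\le1.6L$. Take $\lambda,y,\tau$ from Lemma 5, and let $Y=e\lambda>r$. Averaging Lemma 4 over $y$ and using (a) and (b) gives
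$$\frac L\lambda\le\frac z{e\lambda}+\mathbb E\,R(\tau)-\mathbb E\,\eta_-(h/Y). \tag{6}$$

For $0\le t<r$, let $u(t)=\min\{1,M/(YR(t))\}$, with $u(t)=1$ if $R(t)=0$. This function is non-increasing and satisfies $R(t)\le M/(Yu(t))$. By (3), $u(t)\ge r/Y\ge1/e$. By Lemma 3(ii),
$$l>t\quad\Longrightarrow\quad\eta_-(h/Y)\ge\eta(u(t)). \tag{7}$$

Fix $s\ge0$. If the set $\{t\in[0,r):\eta(u(t))>s\}$ is nonempty, it is an interval from some $t_s$ to $r$. Since $\tau$ has no atoms, (c) and (7) give
$$L\Pr[\eta(u(\tau))>s]=L\Pr[\tau>t_s]\le\lambda\Pr[l>t_s]\le\lambda\Pr[\eta_-(h/Y)>s].$$
Integrating over $s$ yields $L\,\mathbb E\,\eta(u(\tau))\le\lambda\,\mathbb E\,\eta_-(h/Y)$. Substituting into (6), we get
$$L\le\frac ze+\mathbb E\Big[\frac M{e\,u(\tau)}-L\,\eta(u(\tau))\Big].$$
As $1+\eta(u)=u-\ln u$, some value of $u(\tau)$ satisfies (4). ∎

**Corollary 6.** *If $G\le(4-e)M$, then $\Phi^*(G,M)=(1+1/e)G+M$. On every instance,*
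$$\max\{G,M\}\ge\frac e{2e+1}\,\Lambda^{i*}.$$

*Proof.* Let $L_0=G/e+M$. The function $eL_0(u-\ln u)-M/u$ equals $G+L_0$ at $u=1/e$. Its derivative is $(M-eL_0u(1-u))/u^2$, which is non-negative because $eL_0\le4M$. Hence the maximum in the definition of $\Phi^*$ equals $L_0$.

For the second claim, note that $\Phi^*$ is monotone and homogeneous, and that $\Phi^*(1,1)=2+1/e$ by the first claim. ∎

The two kinds of bounds also differ when every element has small value. For a bound $\Lambda>G$, let $\sigma=M/\Lambda$ and $\ell=1-G/\Lambda$. For an enumerated bound, Theorem 1 gives $\ell(1+\ln\ell)\le\sigma$, and so $\ell\le1/e+\sigma$ by convexity. For a unified bound, Theorem 2 gives $e\ell\le\max_u\frac{1+\sigma/u}{1+\eta(u)}$. Using $\eta(u)\ge(1-u)^2/2$ and $1/u-1\le e(1-u)$, we conclude that
$$\frac G{\Lambda^{i+}}\ge1-\frac1e-\sigma,\qquad\frac G{\Lambda^{i*}}\ge1-\frac1e-\frac\sigma e-\frac{e\sigma^2}2.$$
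By Section 4, both estimates are tight up to $O(\sigma^2)$.

### 3.3 Unified bounds for Greedy+Max

The analysis in [8] sets aside the most expensive element of $OPT$. We instead set aside the most expensive unit of fractional weight and treat it as a random element.

**Theorem 7.** *Every unified bound satisfies $\Lambda^{i*}\le2A$.*

*Proof.* Scale $f$ so that $A=1$, and suppose that $x$ attains $z=\Lambda^{0*}>2$. The base set $\emptyset$ gives $\sum_jx_j>2$. Choose $0\le p\le x$ with $\sum_jp_j=1$ by taking weight in non-ascending order of cost. Let $o$ be a random element with distribution $p$, let $c_0$ be its smallest possible cost, and let $\beta=\mathbb E[1-c(o)]$. Every element with $x_j>p_j$ costs at most $c_0$, and $\sum_jc(j)(x_j-p_j)\le\beta$.

Consider any $k$ with $c(S_k)\le1-c_0$, and let $\pi_k=\Pr[o\text{ fits }S_k]>0$. Every element with $x_j>p_j$ has $d_{S_k}(j)\le\rho_{k+1}$, where $\rho_{m+1}:=0$. Also, $f(S_k\cup\{o\})$ is at most $1$ if $o$ fits, and at most $G+M\le2$ otherwise. Therefore,
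$$2<z\le\mathbb E f(S_k\cup\{o\})+\beta\rho_{k+1}\le2-\pi_k+\beta\rho_{k+1}.$$
Thus $\beta\rho_{k+1}>\pi_k>0$. In particular, $\beta>0$ and $k<m$, so $c(S_m)>1-c_0$. Summing over these $k$,
$$\beta G>\sum_k\pi_k\,c(a_{k+1})\ge\int_0^{1-c_0}\Pr[1-c(o)\ge t]\,dt=\beta.$$
This contradicts $G\le A=1$. ∎

## 4 Worst-case instances

We now show that all the guarantees of Section 3 are tight. In this section, $\mathcal S=2^V$ and the slicing orderings are arbitrary.

**Enumerated bounds.** We use a concave function of the number of cheap elements. A tiny additive term, spread over many such elements, makes the slicing constraints slack.

**Theorem 8.** *For all $G,M>0$, there are instances whose greedy value, largest singleton value and bound $\Lambda^{3+}$ converge to $G$, $M$ and $\Phi^+(G,M)$. There are also instances on which $\Lambda^{3+}/f(OPT)$ converges to $(3+\sqrt5)/2$.*

*Proof.* Fix $z>0$, an integer $N\ge1$, $\epsilon\in(0,1/N)$, and a sufficiently small $\xi>0$. Let
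$$\phi(k)=z\big(1-(1-\epsilon)^{\min\{k,N\}}\big),\qquad L=z-\phi(N),\qquad w=1-N\epsilon,\qquad b=1-\xi.$$
Take $N+K$ *small* elements of cost $\epsilon$, where $K$ is sufficiently large, and $\lceil1/w\rceil$ *large* elements of cost $w$. A set with $k$ small and $k'$ large elements has value $\phi(k)+\xi k+Lwk'$. This function is monotone and submodular.

While $k<N$, a small element has density $z-\phi(k)+\xi/\epsilon$, which exceeds the density $L$ of a large element. The heuristic therefore starts with $N$ small elements, after which no large element fits. Its value lies between $z-L$ and $z-L+\xi/\epsilon$. The largest singleton value is $\max\{z\epsilon+\xi,Lw\}$.

The coefficients $f_{V\setminus\{j\}}(j)$ in the removing term are $\xi$ for small elements and $Lw$ for large ones. Consider a base set $S$ with $k$ small elements.

- If $k<N$, spread the budget evenly over $K$ small elements outside $S$, and set $v_j=f_S(j)x_j$. For large $K$, we have $v_j\le\xi$. Each of these elements adds at least $\xi$ to any set that lacks it, so all slicing constraints hold. Hence $f(S)+\Lambda^3(S,x)\ge\phi(k)+b(z-\phi(k))\ge bz$.
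- If $k\ge N$, spread the budget evenly over the large elements. Each contributes $Lwx_j$, whether or not it lies in $S$. Hence $f(S)+\Lambda^3(S,x)=\phi(N)+bL\ge bz$.

Thus $\Lambda^{3+}\ge(1-\xi)z$.

For the first claim, let $z=\Phi^+(G,M)$, $\epsilon=\frac1N\ln\frac z{z-G}$ and $\xi=\epsilon^2$. As $N\to\infty$, we have $L\to z-G$, and $Lw\to M$ by (1).

For the second claim, let $N=1$, $z=(3+\sqrt5)/2$, $\epsilon=1/z$ and $\xi\to0$. Then $\phi(1)=Lw=1$. A feasible set consists of one large element or at most two small ones, so $f(OPT)=1+2\xi$. In both cases, Theorem 1 supplies the matching upper bound. ∎

**Unified bounds.** Here we use weighted coverage functions. Each element $j$ is a region $C_j$, and $f(S)$ is the area of $\bigcup_{j\in S}C_j$. For a point $\omega$, let $x(\omega)=\sum_{j:\omega\in C_j}x_j$. No choice of base sets brings a bound below the usual coverage relaxation.

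**Lemma 9.** *For a weighted coverage function, every $S\subseteq V$ and $x\in[0,1]^V$ satisfy*
$$f(S)+\Lambda^3(S,x)\ge\int\min\{1,x(\omega)\}\,d\omega.$$

*Proof.* For each $\omega$ not covered by $S$, divide $\min\{1,x(\omega)\}$ among the elements covering it in proportion to $x_j$. Let $v_j$ be the integral of the shares of $j$. Then $v_j\le f_S(j)x_j$, and $\sum_{j\in T}v_j\le f_S(T)$ for every set $T$.

A point covered by $S$ contributes $1$ to $f(S)$. The removing term affects it only if exactly one element $j$ of $V$ covers it, and its contribution then becomes $x_j=x(\omega)$. ∎

For example, take two disjoint regions of area $1$, each with cost slightly above $b/2$. Then $f(OPT)=1$ while $\Lambda^{3*}$ approaches $2$. So Theorem 7 is tight, even if Greedy+Max is replaced by an exact algorithm.

**Theorem 10.** *For all $G,M>0$, there are weighted coverage instances with greedy value $G$ and largest singleton value $M$ on which $\Lambda^{3*}$ converges to $\Phi^*(G,M)$.*

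*Proof Sketch.* We adapt the three-phase construction of Kulik et al. [6], also used in [7], in which cheap filler elements lower the densities of the valuable ones. We arrange the expensive elements as overlapping arcs of a circle, so that a non-integral number of them covers it fractionally. The full proof is in Appendix B. ∎

Theorems 8 and 10 with $G=M$ complete the first row of Table 1. The other rows follow from Theorems 1, 7 and 8 and the two-region example.

**Other relaxations.** Appendix B also proves a broader limitation. There are instances with $G=M$ on which every non-decreasing concave function $U$ with $U(c(T))\ge f(T)$ for all $T\subseteq V$ satisfies
$$U(b)\ge(2+1/e-o(1))\,G. \tag{8}$$
This applies to the value of any convex relaxation in which the budget appears only through the constraint $\sum_jc(j)x_j\le b$. Among all such relaxations, $\Lambda^{0*}$ on the greedy sets already has the best possible guarantee for MGreedy.

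## 5 Conclusion

We have determined the exact guarantees certified by the enumerated and unified bounds for MSMK. Slicing and removing tighten the bounds on many instances, but only unification improves their worst case, and it needs no base sets beyond the greedy ones. It remains open how the exact guarantee grows with the number of base sets that may be unified.

## Appendix A. Proof of Lemma 5

For $t\ge0$ with $\Pr[l>t]>0$, consider the mean excess $\mathbb E[l-t\mid l>t]$. It is right-continuous and decreases between consecutive values of $l$, so it attains its maximum $\mu$ at some $t^*\ge0$. Considering $t=0$ shows that $\mu\ge\mathbb E\,l\ge L$.

Let $q=\Pr[l>t^*]$, and let $\tilde l>0$ be distributed as $l$ conditioned on $l>t^*$. Put $\lambda=\mathbb E\,\tilde l=t^*+\mu$, so that $L\le\mu\le\lambda\le r$. Draw $y$ independently of $l$ and $\tilde l$, with
$$\Pr[y=a]=\frac a\lambda\Pr[\tilde l=a].$$
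Property (a) is immediate. For every $t\ge0$, we also have
$$\Pr[\tau>t]=\mathbb E(1-t/y)_+=\frac{\mathbb E(\tilde l-t)_+}\lambda. \tag{9}$$

**Property (b).** Let $\Gamma(t)=\exp\big(\mathbb E\ln\max\{\tilde l,t\}\big)$. This function is continuous and piecewise smooth, with $\Gamma(0)>0$ and $\Gamma(r)=r$. Except at finitely many points, $(\ln\Gamma)'(t)=\Pr[\tilde l<t]/t$, and hence
$$\Big(\frac t{\Gamma(t)}\Big)'=\frac{\Pr[\tilde l>t]}{\Gamma(t)}.$$
By (9), $\tau$ has density $\Pr[\tilde l>t]/\lambda$ on $(0,r)$. Therefore $\mathbb E[1/\Gamma(\tau)]=1/\lambda$, and Jensen's inequality gives $\mathbb E\ln\Gamma(\tau)\ge\ln\lambda$.

For fixed $a,y>0$, direct integration in the cases $a\le y$ and $a>y$ shows that
$$\frac1y\int_0^y\ln\max\{a,t\}\,dt=\ln y-1+\frac ay-\eta_+(a/y).$$
Set $a=\tilde l$ and take expectations. Since $\mathbb E[\tilde l/y]=1$ by (a),
$$\ln\lambda\le\mathbb E\ln\Gamma(\tau)=\mathbb E\ln y-\mathbb E\,\eta_+(\tilde l/y).$$
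Finally, $y>t^*$ implies $\mathbb E\,\eta_+(l/y)=q\,\mathbb E\,\eta_+(\tilde l/y)\le\mathbb E\,\eta_+(\tilde l/y)$. This proves (b).

**Property (c).** By (9) and the choice of $\mu$,
$$\Pr[\tau>t]\le\frac{\mathbb E(l-t)_+}{q\lambda}\le\frac\mu{q\lambda}\Pr[l>t].$$
It remains to show that $L\mu\le q\lambda^2$. From $L\le\mathbb E\,l\le t^*+q\mu$, we get $q\mu\ge L-\lambda+\mu$. So it suffices to prove
$$\lambda^2(L-\lambda+\mu)-L\mu^2\ge0.$$
The left-hand side is concave in $\mu\in[L,\lambda]$. It vanishes at $\mu=\lambda$. At $\mu=L$, it equals $(\lambda-L)(L^2+\lambda L-\lambda^2)$, which is non-negative because $L\le\lambda\le1.6L$. ∎

## Appendix B. Proof of Theorem 10 and inequality (8)

**Parameters.** Let $z=\Phi^*(G,M)$ and $L=z-G$, and let $u$ attain the maximum defining $\Phi^*$. On $[1/e,1]$, the function $\psi(s)=eL(s-\ln s)-M/s$ then has minimum value $z$, attained at $u$. Define
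$$W_2=euL,\qquad W_1=z-W_2=-eL\ln u-M/u,\qquad D=W_1+eL.$$
The choice $s=1/e$ shows that $L\ge G/e+M$, so $W_2>M$.

We also have $W_1>0$. If $u=1/e$, then $W_1=G$. Otherwise $\psi'(u)\le0$, which means $M/u\le eL(1-u)$. Then $u<1$ and $W_1\ge eL\,\eta(u)>0$.

**Instance.** Let $\Omega_1$ be an interval of length $W_1$, and let $\Omega_2$ be a disjoint circle of length $W_2$. The universe is $(\Omega_1\cup\Omega_2)\times[0,1]$. Define
$$Z(s)=\big(\Omega_1\times(s,1]\big)\cup\big(\Omega_2\times(\min\{1,s/u\},1]\big),$$
and take equally spaced levels $1=s_0>\dots>s_N=1/e$. There are $N$ elements of each of the following kinds, with costs determined by their densities with respect to $\emptyset$.

- *Small elements* partition $\Omega_1\times[0,1]$ into equal strips of full height. They have density $D$.
- *Large elements* are strips of full height over equally spaced arcs of length $M$ in $\Omega_2$. They have density $Du$, and hence cost $w=M/(Du)$.
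- *Filler* $k$ covers $Z(s_k)\setminus Z(s_{k-1})$. It has density $Ds_{k-1}$.

Let $B_N$ be the total cost of the fillers and the small elements, and set $b=B_N+w-1/N$. As $N\to\infty$,
$$B_N\to\frac1D\Big(\int_{1/e}^1\frac{W_1}s\,ds+\int_{1/e}^u\frac{W_2}{us}\,ds+W_1\Big)=\frac{2W_1+eL(1+\ln u)}D=1-w.$$
Thus $b\to1$. For large $N$, we have $b\ge\max\{B_N,w\}$, and the largest singleton value is $M$.

**Greedy run.** The fillers are disjoint. After fillers $1,\dots,k$ have been chosen, small elements have density $Ds_k$ and large elements have density $D\min\{u,s_k\}$. The heuristic can therefore take all fillers in order, followed by all small elements. No large element then fits. The value obtained is
$$W_1+W_2\Big(1-\frac1{eu}\Big)=z-L=G.$$
To force this run under every tie-breaking rule, multiply the costs of small and large elements by $1+1/N$ and $1+2/N$ respectively before defining $b$. This changes none of the limits.

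**Bound.** Set $x_j=1$ on small elements, $x_j=W_2/(NM)$ on large elements, and $x_j=0$ on fillers. The cost of $x$ tends to $W_1/D+W_2/(Du)=1$. Each point of the circle lies in at least $NM/W_2-1$ arcs, so $x(\omega)\ge1-o(1)$ throughout the universe. Scale $x$ by $1-o(1)$ to meet the budget. Lemma 9 then gives $\Lambda^{3*}\ge z-o(1)$, and Theorem 2 gives $\Lambda^{3*}\le z$. This proves Theorem 10.

**Inequality (8).** Let $G=M=1$, so that $u=1/e$ and $L=1+1/e$. No filler meets $\Omega_2\times[0,1]$. We can therefore replace the large elements by two disjoint ones with the same value and cost, without changing the greedy run.

Let $T$ contain all small elements, the first large element, and, with probability $1/e$, the second. Then $\mathbb E f(T)=2+1/e$ and $\mathbb E\,c(T)\to(W_1+eL)/D=1$. Replacing $T$ by $\emptyset$ with probability $o(1)$ ensures $\mathbb E\,c(T)\le b$. By monotonicity and concavity of $U$,
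$$U(b)\ge\mathbb E\,U(c(T))\ge\mathbb E f(T)=2+1/e-o(1).\qquad∎$$
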